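# Heteroscedastic Sequences with Memory: A Cubic Law for Online Volatility Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction of a signal whose conditional variance follows a GARCH-type recursion of order $n$, driven by $m$ adversarial features of either sign. The feedback coefficients are nonnegative and sum to at most one. The error distribution may change in every round, subject to a conditional kurtosis bound $\kappa$. We prove that the minimax expected quasi-likelihood regret is $\Theta(\kappa mn^3\log^4T)$, although the recursion has only $(m+1)n$ parameters, and we give a polynomial-time algorithm that attains it. The result holds for $\kappa\ge4$, $m,n\ge2$ and an unknown linear mean of moderate dimension. It requires $T$ to exceed a polynomial in $\kappa mn$, and the coefficients and feature-to-variance ratios to range up to a sufficiently large fixed power of $T$. The sign constraint matters: if one feedback coefficient may be negative, the regret is $\Omega(\sqrt T)$, even for stable recursions with Gaussian errors. As an application, we obtain polylogarithmic regret for GARCH models with bounded conditional kurtosis, including integrated ones.

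## 1. Introduction

The variance of a signal often depends on the distant past. The standard description of this effect is the GARCH model (Engle, 1982; Bollerslev, 1986), in which the conditional variance $h_t$ is fed back into its own recursion. With explanatory variables $\psi_t\in\mathbb R^m$, which may include past squared observations, the recursion reads

$$h_t=\sum_{j=1}^{n}\beta_jh_{t-j}+\sum_{k=0}^{n-1}\mathbf a_k^\top\psi_{t-k},\qquad \beta_j\ge0,\quad\sum_j\beta_j\le1. \tag{1}$$

Anava & Mannor (2016) showed that a conditional variance can be learned online when an adversary chooses both the features and the error distributions. They obtained $O(\sqrt T)$ regret in squared loss, for bounded signals and models without feedback.

Passing to (1) raises three difficulties. The past variances are never observed. The memory may be as long as the horizon. Finally, the variance may move across many orders of magnitude, so errors have to be measured in relative terms. We therefore use the Gaussian quasi-likelihood loss, by which volatility models are usually fitted and compared (Patton, 2011).

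In this paper we determine the price of memory in this setting. Counting parameters suggests a regret of order $mn\log T$, whatever the signs of the $\beta_j$. We show that this is wrong. The regret is governed by the approximate dimension of the linear span of the model, and this dimension depends on where the eigenvalues of a nonnegative matrix can lie.

### 1.1. Main Contribution

Under the assumptions of Section 2.3, our contributions are the following.

**The minimax regret up to constants.** Let $R$ bound the coefficients and the ratio of the features to the variance, and let $d$ be the dimension of the mean. Suppose that $\kappa\ge4$, $m,n\ge2$, $d^{3/2}\le mn^3$, $T\ge\mathrm{poly}(\kappa mn)$ and $T^6\le R\le T^{O(1)}$. Then the minimax regret is $\Theta(\kappa mn^3\log^4T)$ (Theorem 4.3). The lower bound uses signed exogenous features and at most two nonzero $\beta_j$.

**An efficient algorithm.** The upper bound is attained by a deterministic polynomial-time algorithm. It covers every $n$-dimensional linear memory with a substochastic transition matrix, and needs no stationarity, spectral gap or diagonalizability (Theorem 3.5).

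**The role of positivity.** Allowing one negative feedback coefficient forces $\Omega(\sqrt T)$ regret on every player (Theorem 4.4). More generally, every family of short filters is as hard to learn as its approximate linear span (Corollary 4.5).

**Application to GARCH.** For regression with GARCH errors whose coefficients sum to at most one, the regret is polynomial in the orders and polylogarithmic in $T$ (Corollary 5.1). For this subclass we prove only the upper bound.

### 1.2. Related Work

The classical theory of quasi-maximum likelihood for GARCH is asymptotic (Berkes et al., 2003; Francq & Zakoïan, 2004), as is its extension to covariates (Han & Kristensen, 2014). Werge & Wintenberger (2022) propose a streaming method, review earlier recursive estimators, and discuss the nonconvexity of the loss. Deng et al. (2026) prove risk bounds for nonparametric GARCH with i.i.d. innovations. These works do not treat adversarial features and error distributions.

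Replacing a nonconvex time series model by a larger linear one is a familiar idea in online learning. Anava et al. (2013) use it for ARMA models, and Hazan et al. (2017) for symmetric linear systems. Closest to our approximation result is Rashidinejad et al. (2020). They show that polylogarithmically many filters suffice for diagonalizable matrices with real spectrum, whereas $\Omega(T)$ filters are needed in general. Their lower bound concerns approximation by fixed filters, while ours concern the regret of all players. Marsden & Hazan (2026) handle complex spectra by preconditioning. This line of work measures absolute prediction error.

We borrow several tools. The eigenvalues of stochastic matrices were located by Dmitriev & Dynkin (1946), who introduced the invariant polygon argument, and by Karpelevich (1951). Lemmas 3.2 and 4.2 are rough forms of their results, which we prove directly. Cascades of exponential filters are standard in system identification (Heuberger et al., 2005). Our least squares analysis follows Lai & Wei (1982) and Azoury & Warmuth (2001), and weights that combine a variance estimate with an uncertainty term appear in Zhou & Gu (2022). The lower bound is related in spirit to the eluder dimension (Russo & Van Roy, 2013).

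## 2. Preliminaries and Model

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $\log^+x=\max\{0,\log x\}$. We assume $T\ge3$.

### 2.1. Recursive Least Squares

Given $\theta$, a matrix $P\succ0$ and an example $(x,y)$, an *RLS step* returns

$$P'=P+xx^\top,\qquad\theta'=\theta+P'^{-1}x\,(y-\theta^\top x).$$

Fix any $\theta^*$, and put $\xi=y-x^\top\theta^*$, $\delta=x^\top(\theta-\theta^*)$ and $l=\|x\|^2_{P^{-1}}$. Then

$$\|\theta'-\theta^*\|_{P'}^2-\|\theta-\theta^*\|_P^2=\xi^2-\frac{(\xi-\delta)^2}{1+l}=\frac{l\xi^2+2\xi\delta-\delta^2}{1+l}. \tag{2}$$

Indeed, completing the square gives $\|\vartheta-\theta\|_P^2+(y-\vartheta^\top x)^2=\|\vartheta-\theta'\|_{P'}^2+(y-\theta^\top x)^2/(1+l)$, and we set $\vartheta=\theta^*$. Also $\det P'=(1+l)\det P$, so

$$l\le2\log(\det P'/\det P)\quad\text{whenever } l\le1. \tag{3}$$

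### 2.2. Online Prediction with Memory

In round $t$, nature reveals $\phi_t\in\mathbb R^d$ and $\psi_t\in\mathbb R^m$, which may depend on the past. The player announces a mean $\tilde y_t$ and a variance $\tilde h_t>0$. Nature then draws $y_t$ from a distribution of its choice. Let $\mathbb E_t$ denote expectation given everything that precedes this draw, and put

$$\mu_t=\mathbb E_t[y_t],\qquad\epsilon_t=y_t-\mu_t,\qquad h_t=\mathbb E_t[\epsilon_t^2].$$

The loss is $\ell_t(\mu,h)=(y_t-\mu)^2/h+\log h$. Define

$$\chi_t=\frac{(\tilde y_t-\mu_t)^2}{\tilde h_t},\qquad\rho_t=\frac{h_t}{\tilde h_t},\qquad \mathsf q(\rho)=\rho-1-\log\rho\ge0.$$

The expected regret against the true mean and variance is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\mathbb E_t\big[\ell_t(\tilde y_t,\tilde h_t)-\ell_t(\mu_t,h_t)\big]=\mathbb E\sum_{t=1}^T\big[\chi_t+\mathsf q(\rho_t)\big].$$

### 2.3. Our Assumptions

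**(A1)** There are fixed unknown $u\in\mathbb R^d$, $\mathbf c\in\mathbb R^n$, $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{n\times n}$ such that

$$\mu_t=u^\top\phi_t,\qquad h_t=\mathbf c^\top z_t>0,\qquad z_t=Bz_{t-1}+A\psi_t,\quad z_0=0.$$

The entries of $u$, $\mathbf c$ and $A$ are at most $R$ in absolute value, where $R\ge2$. We allow $d=0$, which means $\mu_t=0$.

**(A2)** $B$ has nonnegative entries, and each of its columns sums to at most one.

**(A3)** $\mathbb E_t[\epsilon_t^4]\le\kappa h_t^2$ for all $t$.

**(A4)** With $M_t=\max_{s\le t}\max\{\|\phi_s\|_\infty^2,\|\psi_s\|_\infty\}$, we have $\sum_t\mathbb E\log^+\frac{M_t}{Rh_t}\le1$.

Assumption (A4) holds if $M_t\le Rh_t$ always. Its weaker form admits unbounded signals. The player knows $T,R,n$ and $\kappa$. The *minimax regret* is the infimum over players, possibly randomized, of the supremum of $\mathcal R_T$ over environments satisfying (A1)–(A4).

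Recursion (1), started from zero, is a special case. Take $h_t=z_t(1)$ and

$$z_t(i)=\beta_iz_{t-1}(1)+z_{t-1}(i+1)+\mathbf a_{i-1}^\top\psi_t,\qquad z_t(n+1)=0.$$

## 3. Our Approach

We first solve the problem for a variance that is nearly linear in observed features. We then construct $O(mn^3\log^2T)$ such features for the model with memory, when the other parameters are polynomial in $T$.

### 3.1. Regression at an Unknown Scale

Suppose the player observes $\phi_t\in\mathbb R^d$, $x_t\in\mathbb R^D$ and a number $f_t>0$ before predicting. Let $K\ge\max\{2,\kappa,d\}$ be known, and set $\Lambda=\log(KT)$ and $G=5d\Lambda$.

Underestimating a variance is much more costly than overestimating it. Algorithm 1 therefore raises its forecast whenever either of its two regressions is uncertain. Below, $C_*$ is a sufficiently large absolute constant.

> **Algorithm 1**
>
> Set $u_1=0$, $v_1=0$, $P_1=I/K$, $Q_1=I/K^2$, $\Gamma_u=C_*(\kappa+\sqrt G)$ and $\Gamma_v=200\kappa$.
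>
> For $t=1,\dots,T$:
>
> 1. Let $p_t$ be the projection of $v_t^\top x_t$ onto $[0,2K^2f_t]$.
> 2. Predict $\tilde y_t=u_t^\top\phi_t$ and $\tilde h_t=\max\big\{p_t,\ \sqrt{\Gamma_v}\,\|x_t\|_{Q_t^{-1}},\ \Gamma_u\|\phi_t\|^2_{P_t^{-1}},\ f_t\big\}$.
> 3. Update $(u_t,P_t)$ by an RLS step on the example $(\phi_t,y_t)/\tilde h_t^{1/2}$.
> 4. Update $(v_t,Q_t)$ by an RLS step on the example $(x_t,(y_t-\tilde y_t)^2)/\tilde h_t$.

**Proposition 3.1.** *Assume (A3). Suppose that for fixed $u,v$ with $\|u\|^2\le K$ and $\|v\|\le K$, and for all $t$,*

$$\mu_t=u^\top\phi_t,\qquad|h_t-v^\top x_t|\le f_t/T,\qquad\|\phi_t\|^2\le Kf_t,\qquad\|x_t\|\le Kf_t.$$

*Suppose also that $\sum_t\mathbb E\log^+(ef_t/h_t)\le1$. Put $V=\kappa(D+d)\Lambda+(d\Lambda)^{3/2}$. Then Algorithm 1 satisfies*

$$\mathbb E\sum_t\big[\chi_t+(\rho_t-1)^2\big]\le CV\qquad\text{and}\qquad\mathcal R_T\le CV\Lambda.$$

*Proof.* Define $l_t=\|\phi_t\|^2_{P_t^{-1}}/\tilde h_t$ and $k_t=\|x_t\|^2_{Q_t^{-1}}/\tilde h_t^2$. By construction, $l_t\le1/\Gamma_u$ and $k_t\le1/\Gamma_v$. Since $\tilde h_t\ge f_t$, inequality (3) gives

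$$\sum_tl_t\le2d\log(1+TK^2)\le4d\Lambda,\qquad\sum_tk_t\le2D\log(1+TK^4)\le8D\Lambda. \tag{4}$$

Also $h_t\le2K^2f_t$, so $\rho_t\le 2K^2$. Write

$$W=\mathbb E\sum_t(\rho_t-1)^2,\qquad S_1=\mathbb E\sum_t\chi_t,\qquad S_2=\mathbb E\sum_t\chi_t^2.$$

*Step 1: the mean.* We claim that

$$S_1\le4G+2W,\qquad S_2\le G^{3/2}+W/1000. \tag{5}$$

This is trivial if $d=0$, so let $d\ge1$. Then $1+\sum_tl_t\le G$.

Let $\Phi_t=\|u_t-u\|^2_{P_t}$, so that $\Phi_1\le1$. Apply (2) with $\xi_t=\epsilon_t/\tilde h_t^{1/2}$ and $\delta_t=(\tilde y_t-\mu_t)/\tilde h_t^{1/2}$. We have

$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\xi_t^2=\rho_t,\qquad\mathbb E_t\xi_t^4\le\kappa\rho_t^2,\qquad\delta_t^2=\chi_t\le l_t\Phi_t.$$

Since $\Phi_{t+1}\le\Phi_t+\xi_t^2$, every $\Phi_t$ is square integrable, and so $S_2<\infty$. Summing (2) gives

$$\Phi_{t+1}+\sum_{s\le t}\frac{\chi_s}{1+l_s}\le1+\sum_{s\le t}l_s\rho_s+Y_t, \tag{6}$$

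where $Y$ is the martingale with increments $[l_t(\xi_t^2-\rho_t)+2\xi_t\delta_t]/(1+l_t)$. Taking expectations and using $\rho\le2+(\rho-1)^2$ proves the bound on $S_1$.

Next let $Z=1+\sum_tl_t\rho_t+\max_t|Y_t|$. By (6), $\max_t\Phi_t\le Z$ and $\sum_t\chi_t\le2Z$. Hence

$$\sum_t\chi_t^2\le\sum_tl_t\Phi_t\chi_t\le2Z^2/\Gamma_u.$$

The Cauchy–Schwarz inequality and $\sum_tl_t^2\le G/\Gamma_u$ give

$$\mathbb E\Big(1+\sum_tl_t\rho_t\Big)^2\le2G^2+2GW/\Gamma_u.$$

Note that $\kappa l_t\le1$ and $\rho\chi\le\chi+(\rho-1)^2+\chi^2$. Doob's inequality therefore gives

$$\mathbb E\max_tY_t^2\le4\,\mathbb E\sum_t\big(2\kappa l_t^2\rho_t^2+8\rho_t\chi_t\big)\le C(G+W+S_2).$$

Altogether,

$$S_2\le\frac{C}{\Gamma_u}\Big(G^2+\Big(1+\frac G{\Gamma_u}\Big)W+S_2\Big),$$

where $C$ does not depend on $C_*$. Choosing $C_*$ large proves (5).

*Step 2: the variance.* Let $\Psi_t=\|v_t-v\|^2_{Q_t}$, so that $\Psi_1\le1$. Now apply (2) with

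$$\xi_t=\frac{(y_t-\tilde y_t)^2-v^\top x_t}{\tilde h_t},\qquad\delta_t=\frac{(v_t-v)^\top x_t}{\tilde h_t}.$$

The bias $b_t=\mathbb E_t\xi_t$ satisfies $|b_t|\le\chi_t+1/T$. The conditional variance of $\xi_t$ is at most

$$2\kappa\rho_t^2+8\rho_t\chi_t\le6\kappa\rho_t^2+4\chi_t^2.$$

In particular, every $\Psi_t$ is integrable. Using $2b_t\delta_t\le2b_t^2+\delta_t^2/2$ and $k_t\le1$, we obtain

$$\mathbb E_t\Psi_{t+1}-\Psi_t\le6\kappa k_t\rho_t^2+10\chi_t^2+6/T^2-\delta_t^2/4.$$

Sum over $t$, and use $\rho^2\le2+2(\rho-1)^2$ together with (4) and (5). This yields

$$\mathbb E\sum_t\delta_t^2\le C\kappa D\Lambda+\frac{48\kappa}{\Gamma_v}W+40S_2\le CV+0.28\,W. \tag{7}$$

*Step 3: the raised forecasts.* Call round $t$ *raised* if $\tilde h_t>\max\{p_t,h_t\}$. In any other round, either $\tilde h_t=p_t$ or $p_t\le\tilde h_t\le h_t$. In both cases

$$|\rho_t-1|\le|h_t-p_t|/\tilde h_t\le|\delta_t|+1/T.$$

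In a raised round, $|\rho_t-1|\le1$, and at least one of $k_t=1/\Gamma_v$, $l_t=1/\Gamma_u$ and $f_t>h_t$ holds. By (4) and the hypothesis on $f_t$, the expected number of raised rounds is at most $8\Gamma_vD\Lambda+\Gamma_uG+1\le CV$.

With (7) we obtain $W\le CV+0.56\,W$. Thus $W\le CV$, and (5) gives $S_1\le CV$.

*Step 4: the regret.* We always have $\tilde h_t\le Hf_t$, where $H=K^2\max\{2,\sqrt{\Gamma_v},\Gamma_u\}$ and $\log H\le C\Lambda$. If $\rho_t\ge1/2$, then $\mathsf q(\rho_t)\le2(\rho_t-1)^2$. Otherwise,

$$\mathsf q(\rho_t)\le\log(1/\rho_t)\le4(\rho_t-1)^2\log H+\log^+(f_t/h_t).$$

Summing over $t$ completes the proof. □

### 3.2. A Filter Bank for Positive Memory

We now show that the powers of all matrices satisfying (A2) are approximated by one small family of sequences. The reason is geometric: a rotation can nearly preserve a polygon with few vertices only if its angle is close to a rational multiple of $2\pi$ with a small denominator. Define

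$$\Delta(\theta)=\min\{|\theta-2\pi a/b|:\ a,b\in\mathbb Z,\ 1\le b\le8n\}.$$

**Lemma 3.2.** *Let $\Pi\subset\mathbb C$ be a convex polygon with at most $4n$ vertices and with $0$ in its interior. If $e^{-s+\mathrm i\theta}\,\Pi\subset\Pi$ for some real $s$, then $s\ge\Delta(\theta)/(24n)$.*

*Proof.* By Dirichlet's approximation theorem, there are integers $a$ and $1\le b\le8n$ such that $\varphi=b\theta-2\pi a$ satisfies $|\varphi|\le\pi/(4n)$. Reflecting if necessary, assume $\varphi\ge0$. Iterating the hypothesis gives $e^{-bs+\mathrm i\varphi}\Pi\subset\Pi$.

Let $g(x)$ be the logarithm of the Minkowski gauge of $\Pi$ at $e^{\mathrm ix}$, and let $F(x)=g(x+\varphi)-g(x)$. Then $F\le bs$, and $F$ has integral zero over a period. Hence $s\ge0$ and

$$\int_0^{2\pi}|F|\le4\pi bs.$$

Consider an edge that subtends an angle $w$. On the corresponding arc, $g(x)=\text{const}+\log\cos(x-x_0)$, so $g''\le-1$. Thus $F'\le-\varphi$ on a subarc of length $(w-\varphi)_+$. This subarc contributes at least $\varphi(w-\varphi)_+^2/4$ to $\int|F|$.

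The subarcs are disjoint and have total length at least $2\pi-4n\varphi\ge\pi$. By the Cauchy–Schwarz inequality, $\int|F|\ge\varphi\pi^2/(16n)$. Therefore $\Delta(\theta)\le\varphi/b\le64ns/\pi\le24ns$. □

Applying the lemma to approximate eigenvectors bounds the resolvent. This is how we avoid assuming diagonalizability.

**Lemma 3.3.** *Let $B$ satisfy (A2), and let $\lambda=re^{\mathrm i\theta}$ with $\log r\ge1/T-\Delta(\theta)/(24n)$. Then $\lambda I-B$ is invertible, and the entries of its inverse have modulus at most $\sqrt2\,T$.*

*Proof.* Take $w\in\mathbb C^n$ with $\|w\|_\infty=1$, and let $\eta=\|(\lambda I-B^\top)w\|_\infty$. Let $\Pi$ be the convex hull of the $4n$ points $\pm w_k,\pm\mathrm iw_k$. It is invariant under multiplication by $\mathrm i$, and it contains the disc of radius $1/\sqrt2$ about $0$.

By (A2), each $(B^\top w)_k$ lies in $\Pi$. So $\lambda w_k\in(1+\sqrt2\eta)\Pi$ for all $k$, which implies $\lambda\Pi\subset(1+\sqrt2\eta)\Pi$. Lemma 3.2 gives

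$$\log(1+\sqrt2\eta)\ge\log r+\Delta(\theta)/(24n)\ge1/T.$$

Hence $\eta\ge1/(\sqrt2T)$, and the inverse of $\lambda I-B^\top$ has $\ell_\infty$ operator norm at most $\sqrt2T$. □

To define the filters, put

$$s(\theta)=\frac1T+\frac{\Delta(\theta)}{24n}\le1,\qquad\zeta(\theta)=e^{-s(\theta)+\mathrm i\theta}.$$

Let $\theta_1=0$ and $\theta_{i+1}=\min\{2\pi,\theta_i+s(\theta_i)/8\}$, stopping when $\theta_{I+1}=2\pi$. With $\zeta_i=\zeta(\theta_i)$, define

$$f_{ij}(k)=e^{2k/T}\binom kj\zeta_i^{\,k-j}(1-|\zeta_i|)^j,\qquad j,k\ge0.$$

By the binomial theorem, $\sum_j|f_{ij}(k)|\le e^2$ for $k\le T$.

**Proposition 3.4.** *We have $I\le Cn^3\log T$. Moreover, for every $B$ satisfying (A2) there are complex matrices $W_{ij}$, with entries of modulus at most $CT$, such that for all $J\ge1$ and $0\le k\le T$, the entries of*

$$B^k-\sum_{i=1}^I\sum_{j=0}^{J-1}f_{ij}(k)W_{ij}$$

*have modulus at most $CT2^{-J}$.*

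*Proof.* On $[\theta_i,\theta_{i+1}]$ we have $s(\theta)\le2s(\theta_i)$. So every interval except possibly the last contributes at least $1/16$ to $\int d\theta/s(\theta)$. The function $\Delta$ has at most $64n^2$ zeros modulo $2\pi$. Hence

$$I\le1+16\cdot64n^2\cdot2\int_0^\pi\frac{dx}{1/T+x/(24n)}\le Cn^3\log T.$$

The closed curve $\lambda(\theta)=e^{2/T}\zeta(\theta)$ has length at most $C$. By Lemma 3.3 it encloses the spectrum of $B$, and on it the entries of the resolvent are bounded by $\sqrt2T$. Cauchy's formula gives

$$B^k=\frac1{2\pi\mathrm i}\oint\lambda^k(\lambda I-B)^{-1}d\lambda.$$

For $\theta\in[\theta_i,\theta_{i+1}]$, set $w_i(\theta)=(\zeta(\theta)-\zeta_i)/(1-|\zeta_i|)$. Since $|\zeta'|\le2$ and $1-|\zeta_i|\ge s(\theta_i)/2$, we have $|w_i(\theta)|\le1/2$. The binomial theorem gives

$$\lambda(\theta)^k=\sum_{j\ge0}f_{ij}(k)\,w_i(\theta)^j,$$

and the terms with $j\ge J$ contribute at most $e^22^{-J}$. It remains to define $W_{ij}$ as the integral of $\frac1{2\pi\mathrm i}w_i^j(\lambda I-B)^{-1}d\lambda$ over the $i$-th arc. □

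### 3.3. Algorithm and Analysis

Let $L=\log\big(TRmn(d+1)\kappa\big)$. Choose $J=\lceil C'L\rceil$ and $K=e^{C''L}$, for sufficiently large absolute constants $C'$ and $C''$.

> **Algorithm 2**
>
> For $t=1,\dots,T$:
>
> 1. Compute $F_{ij}(t)=\sum_{k=0}^{t-1}f_{ij}(k)\psi_{t-k}$ for all $i\le I$ and $j<J$.
> 2. Let $x_t\in\mathbb R^D$, with $D=2mIJ$, collect the real and imaginary parts of these vectors.
> 3. Run one round of Algorithm 1 with $\phi_t$, $x_t$ and $f_t=M_t/(eR)$.

**Theorem 3.5.** *Under (A1)–(A4), Algorithm 2 satisfies*

$$\mathbb E\sum_t\big[\chi_t+(\rho_t-1)^2\big]\le\bar V:=C\big(\kappa mn^3L^3+\kappa dL+(dL)^{3/2}\big),$$

*and $\mathcal R_T\le C\bar VL$. In particular, if $d^{3/2}\le mn^3$, then*

$$\mathcal R_T\le C\kappa mn^3L^4.$$

*Each round takes $O((mn^3L^2+d)^2)$ arithmetic operations.*

*Proof.* We have $h_t=\sum_{k<t}\mathbf c^\top B^kA\psi_{t-k}$. Define $v$ by

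$$v^\top x_t=\mathrm{Re}\sum_{i,j}\mathbf c^\top W_{ij}AF_{ij}(t).$$

For $C'$ large, Proposition 3.4 gives

$$|h_t-v^\top x_t|\le CT^2mn^2R^2\,2^{-J}M_t\le f_t/T.$$

Furthermore,

$$\|v\|\le C\sqrt D\,Tn^2R^2,\quad\|x_t\|\le e^2\sqrt D\,TM_t,\quad\|u\|^2\le dR^2,\quad\|\phi_t\|^2\le dM_t.$$

For $C''$ large, these imply the norm conditions of Proposition 3.1. Its remaining condition is (A4). The bounds follow because $D\le Cmn^3L^2$ and $\Lambda\le CL$.

By Pascal's rule, $F_{i0}(t)=e^{2/T}\zeta_iF_{i0}(t-1)+\psi_t$, and for $j\ge1$,

$$F_{ij}(t)=e^{2/T}\big[\zeta_iF_{ij}(t-1)+(1-|\zeta_i|)F_{i,j-1}(t-1)\big].$$

So the features cost $O(D)$ operations per round. The RLS steps cost $O(D^2+d^2)$ by the Sherman–Morrison formula. □

### 3.4. Worst-Case Confidence Bounds

**Corollary 3.6.** *Under (A1)–(A4), for every $\alpha\in(0,1)$, Algorithm 2 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb P\Big(|y_t-\tilde y_t|\ge\sqrt{\tilde h_t/\alpha}\Big)\le\alpha\Big(1+\sqrt{\bar V/T}+\bar V/T\Big).$$

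*Proof.* By Markov's inequality, the conditional probability of the $t$-th event is at most $\alpha(\rho_t+\chi_t)$. Apply the Cauchy–Schwarz inequality and Theorem 3.5. □

The intervals of Anava & Mannor (2016) use a variance floor of order $T^{-1/4}$. Here the forecasts are accurate, on average, relative to the variance itself.

## 4. Lower Bounds and Extensions

Algorithm 2 uses far more weights than recursion (1) has parameters. We now show that no player can do better.

### 4.1. From Linear Independence to Regret

Call real sequences $g^1,\dots,g^N$, indexed by $k\ge0$, *separated at length $\ell$* if:

- $|g_k^j|\le1$ for all $j,k$, and $\sum_{k\ge\ell}|g^j_k|\le T^{-5}$ for all $j$;
- each vector $(g^j_k)_{k<\ell}$ is at Euclidean distance at least $1/T$ from the span of the others.

Consider zero-mean environments with $\phi_t=0$. The *null* has $h_t=\psi_t(1)$. For $2\le i\le m$ and $j\le N$, *alternative* $(i,j)$ has

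$$h_t=\psi_t(1)+\sum_{k=0}^{t-1}g^j_k\,\psi_{t-k}(i). \tag{8}$$

Separation lets nature make the variance large under one alternative and leave it almost unchanged under all the others. The player must then guard against each alternative in turn.

**Proposition 4.1.** *Let $\kappa\ge4$ and $m\ge2$, and let $T$ exceed an absolute constant. Suppose that $g^1,\dots,g^N$ are separated at length $\ell$, that $(m-1)N\le\sqrt T$, and that $(m-1)N\ell\kappa\log T\le24T$. Then there are deterministic features and error distributions, satisfying (A3) and (A4) with $R=T^6$, such that every player has*

$$\mathcal R_T\ge c\kappa mN\log^2T$$

*under the null or under some alternative. With Gaussian errors, the same holds with the bound $cmN\log T$.*

*Proof.* Let $r=\lfloor\kappa\log T/24\rfloor$ for the first claim, and $r=1$ for the second.

*The features.* By separation, there are $w^j\in\mathbb R^\ell$ with $\|w^j\|\le T$ and $\sum_{k<\ell}w^j_kg^{j'}_k=\mathbf 1\{j=j'\}$. Give each alternative $r$ blocks of $\ell$ consecutive rounds, with all blocks disjoint. The hypotheses ensure that they fit in the horizon.

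The last round $\tau$ of a block of $(i,j)$ is called a *test* of $(i,j)$. In that block, set $\psi_{\tau-k}(i)=Tw^j_k$ for $0\le k<\ell$. The first coordinate $\nu_t=\psi_t(1)$ equals $1$ at tests and $T^5$ in all other rounds. All remaining feature values are zero.

At a test, the sum in (8) is within $T^{-3}$ of $T$ for the tested alternative, and within $T^{-3}$ of $0$ for the others. In every round its modulus is at most $T^3$. So each alternative has $h_t\ge T$ at its own tests, and

$$|h_t/\nu_t-1|\le T^{-2}\quad\text{in all other rounds}. \tag{9}$$

Since $M_t\le T^5$ and $h_t\ge1/2$, assumption (A4) holds.

*The errors, first claim.* The $y_t$ are independent. Let $\mathcal Q_{\nu,h}$ put mass $h/(\kappa\nu)$ on each of $\pm\sqrt{\kappa\nu/2}$, and the rest on $0$. Under (9), this law has variance $h$ and kurtosis at most $\kappa$, and

$$\mathcal Q_{\nu,h}\ge(1-T^{-2})\,\mathcal Q_{\nu,\nu}.$$

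The null uses $\mathcal Q_{\nu_t,\nu_t}$. An alternative uses $\mathcal Q_{\nu_t,h_t}$, except at its own tests. There it draws from $\mathcal Q_{1,1}$ with probability $1-2/\kappa$. Otherwise it draws $\pm b$ with a fair sign, where $b$ is chosen to make the variance $h_t$. Then $b^2\le\kappa h_t/2$, so the fourth moment is at most $\kappa/2+\kappa h_t^2/2\le\kappa h_t^2$.

Fix a test $t$ of some alternative. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $\tilde h_t$ under the null and under that alternative. Since $(1-2/\kappa)^r\ge T^{-1/6}$ and $(1-T^{-2})^T\ge1/2$, the measure $\varpi=\mathbb P_0/2$ satisfies

$$\varpi\le\mathbb P_0,\qquad T^{-1/6}\varpi\le\mathbb P_1,\qquad\varpi\text{ has mass at least }1/2. \tag{10}$$

*The errors, second claim.* Take $y_t\sim\mathcal N(0,h_t)$ independently. Before the single test of an alternative, (9) holds in every round. The Kullback–Leibler divergence between the two laws of the history is therefore at most $T^{-3}$. By Pinsker's inequality, (10) holds with $\varpi=\min\{\mathbb P_0,\mathbb P_1\}$.

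*The regret.* Average $\mathcal R_T$ over a prior that gives weight $1/2$ to the null and equal weights to the alternatives. Each alternative has weight at least $T^{-1/2}/2$. All terms of the regret are nonnegative, so by (10) the test $t$ contributes at least

$$\frac12\int\Big[\mathsf q(1/\tilde h)+T^{-2/3}\,\mathsf q(h_t/\tilde h)\Big]d\varpi(\tilde h),\qquad\text{where } h_t\ge T.$$

If $\tilde h\ge T^{1/6}$, the first term is at least $\frac16\log T-1$. Otherwise $h_t/\tilde h\ge T^{5/6}$, and the second term is at least $T^{1/6}/2$. So each of the $(m-1)Nr$ tests contributes at least $c\log T$. □

### 4.2. The Minimax Regret

We need many separated sequences that arise from recursion (1). The next lemma supplies their poles.

**Lemma 4.2.** *Let $b\ge8$, let $a$ be coprime to $b$, and let $0<s\le b^{-3}$ and $0<\eta\le b/100$. Put $\lambda=\exp\big(-s+\mathrm i(2\pi a/b+\eta s)\big)$. Then*

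$$\gamma\lambda^{-b}+\gamma'\lambda^{-b'}=1$$

*for some integer $1\le b'<b$ and some $\gamma,\gamma'\ge0$ with $\gamma+\gamma'\le1$.*

*Proof.* Choose $b'$ with $ab'\equiv-1\pmod b$. Put $x=b\eta s$ and $x'=2\pi/b-b'\eta s$. Then $0<x\le x'\le2\pi/b\le\pi/4$, and

$$\lambda^{-b}=e^{bs-\mathrm ix},\qquad\lambda^{-b'}=e^{b's+\mathrm ix'}.$$

The required identity holds with

$$\gamma=\frac{e^{-bs}\sin x'}{\sin(x+x')},\qquad\gamma'=\frac{e^{-b's}\sin x}{\sin(x+x')}.$$

Expanding $\sin(x+x')$ shows that $\gamma+\gamma'\le1$ whenever

$$\cos x-e^{-bs}\ge\sin x\,\tan(x'/2).$$

The left side is at least $bs/2-x^2/2$, and the right side is at most $xx'$. The inequality follows from $x^2/2+xx'\le\frac32xx'\le\frac{3\pi}{100}bs$. □

**Theorem 4.3.** *There is an absolute constant $C_0$ such that the following holds for $\kappa\ge4$, $m,n\ge2$, $T\ge(\kappa mn)^{C_0}$ and $R\ge T^6$. Every player has*

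$$\mathcal R_T\ge c\kappa mn^3\log^4T$$

*in some zero-mean environment of the form (1) that satisfies (A1)–(A4) and has at most two nonzero $\beta_j$. With Gaussian errors, the same holds with the bound $cmn^3\log^3T$.*

*Consequently, if also $d^{3/2}\le mn^3$ and $R\le T^{C_1}$, then the minimax regret is*

$$\Theta\big(\kappa\,m\,n^3\log^4T\big),$$

*with constants depending only on $C_1$. This holds both for recursion (1) and for the general model of Section 2.3.*

*Proof.* Put $q=n-1$. By taking $C_0$ large, we may assume that $T$ is large and that $\kappa mn$ is at most any prescribed positive power of $T$.

*The poles.* If $q\ge16$, let $\eta=q/200$. Take as *base angles* all $2\pi a/b$ with $q/2<b\le q$, $0<a<b/2$ and $\gcd(a,b)=1$. There are $\Theta(q^2)$ of them, by the standard estimate for sums of Euler's totient. If $q<16$, let $\eta=0$ and take the single base angle $0$.

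Set

$$Y=\frac{\log T}{2\pi},\qquad\tau=\frac4{Y\sqrt{1+\eta^2}}.$$

For each base angle $\theta$, take the points $\exp(\mathrm i\theta-s(1-\mathrm i\eta))$, where $s=T^{-1/4}e^{-k\tau}$ for $k=0,1,\dots$ and $s\ge T^{-1/2}$. Call these points $\lambda_1,\dots,\lambda_N$. Each base angle carries $\Theta(n\log^2T)$ points, so

$$N=\Theta(n^3\log^2T).$$

Each $\lambda_j$ solves an equation $\sum_{l\le q}\beta_l\lambda^{-l}=1$ with at most two nonzero coefficients, which are nonnegative and sum to at most one. For $q\ge16$ this is Lemma 4.2. For $q<16$, take $\beta_1=\lambda_j$.

*Interpolation.* Let $\mathcal Z_j$ be the set of all $\lambda_i$ with $i\ne j$, together with their conjugates. Consider the Blaschke product

$$\mathcal B_j(z)=\prod_{\lambda'\in\mathcal Z_j}\frac{z-\lambda'}{1-\overline{\lambda'}z}.$$

Its Taylor coefficients are real and have unit $\ell_2$ norm. We claim that $|\mathcal B_j(\lambda_j)|\ge(2T)^{-1/2}$.

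For points $\lambda,\lambda'$ of moduli $e^{-s},e^{-s'}$,

$$\Big|\frac{1-\overline{\lambda'}\lambda}{\lambda-\lambda'}\Big|^2=1+\frac{(1-|\lambda|^2)(1-|\lambda'|^2)}{|\lambda-\lambda'|^2}\le1+\frac{4ss'}{|\lambda-\lambda'|^2}. \tag{11}$$

Suppose first that the two points share a base angle and are $k$ steps apart. Since $|s(1-\mathrm i\eta)|\le1/4$ for all our points,

$$|\lambda-\lambda'|\ge\tfrac12|s-s'|\sqrt{1+\eta^2}.$$

Also $(s-s')^2/(ss')=4\sinh^2(k\tau/2)\ge k^2\tau^2$. So (11) is at most $1+Y^2/k^2$. The product over all such points is at most

$$\prod_{k\ge1}\Big(1+\frac{Y^2}{k^2}\Big)^2=\Big(\frac{\sinh\pi Y}{\pi Y}\Big)^2\le e^{2\pi Y}=T.$$

Further points of $\mathcal Z_j$ exist only if $q\ge16$. The base angles and their negatives are then at least $2\pi/q^2$ apart modulo $2\pi$. Each point is within $2nT^{-1/4}$ of the corresponding root of unity. So these further points satisfy $|\lambda_j-\lambda'|\ge n^{-2}$. Their total contribution to the product of (11) is at most $\exp(8Nn^4T^{-1/2})\le2$. This proves the claim.

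*Separation.* Choose $\omega_j$ with $|\omega_j|=1$ and $\omega_j\mathcal B_j(\lambda_j)>0$, and put $g^j_k=\mathrm{Re}(\omega_j\lambda_j^k)$. Take $\ell=\lceil6\sqrt T\log T\rceil$. Then

$$\sum_{k\ge\ell}|g^j_k|\le2\sqrt T\cdot T^{-6}\le T^{-5}.$$

The inner product of $g^i$ with the Taylor coefficients of $\mathcal B_j$ equals

$$\mathrm{Re}\big(\omega_i\mathcal B_j(\lambda_i)\big)=|\mathcal B_j(\lambda_j)|\,\mathbf 1\{i=j\}.$$

Hence $\|\sum_i\alpha_ig^i\|_{\ell_2}\ge(2T)^{-1/2}\|\alpha\|_\infty$ for every real vector $\alpha$. Truncating to $k<\ell$ lowers the left side by at most $NT^{-5}\|\alpha\|_\infty$, so it remains at least $\|\alpha\|_\infty/T$. The sequences are therefore separated at length $\ell$.

The size conditions of Proposition 4.1 hold for $C_0$ large, and it gives both lower bounds.

*The form of the environments.* The sequence $g^j$ satisfies $g^j_k=\sum_{l\le q}\beta_lg^j_{k-l}$ for $k\ge q$. Under (8), the quantity $h_t-\sum_l\beta_lh_{t-l}$ is therefore a linear function of $\psi_t,\dots,\psi_{t-q}$, with coefficients of modulus at most $2$. This is recursion (1). The null also has this form, with $\beta=0$.

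The matching upper bound is Theorem 3.5, since $L=O(\log T)$. □

### 4.3. Beyond Positive Feedback

It is natural to ask whether stability of $B$ could replace (A2). It cannot.

**Theorem 4.4.** *Let $m=2$, $n=3$, $\kappa\ge4$ and $R=T^6$, with $T$ sufficiently large. Replace (A2) by the requirement that $B$ has spectral radius less than one. Then the minimax regret is at least $c\sqrt T\log T$, and at least $c\sqrt T$ with Gaussian errors. Both bounds hold already for recursion (1) with $\beta_1\in[0,2]$, $\beta_2\in[-1,0]$ and $\beta_3=0$.*

*Proof.* It suffices to treat $\kappa=4$. Let $N=\lfloor\sqrt T/(3\log T)\rfloor$, $p=4N$ and $\ell=\lceil6p\log T\rceil$. Define

$$g^j_k=e^{-k/p}\cos(2\pi jk/p),\qquad1\le j\le N.$$

On $0\le k<p$ the cosines are orthogonal with squared norm $p/2$, and $e^{-k/p}\ge1/e$. So on this range $\|\sum_j\alpha_jg^j\|\ge\|\alpha\|/e$. The tails beyond $\ell$ sum to at most $2pT^{-6}\le T^{-5}$. Thus the sequences are separated at length $\ell$, and Proposition 4.1 gives both bounds.

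As in the previous proof, (8) takes the form (1), now with $\beta_1=2e^{-1/p}\cos(2\pi j/p)$ and $\beta_2=-e^{-2/p}$. The nonzero eigenvalues of $B$ have modulus $e^{-1/p}<1$. □

### 4.4. General Families of Filters

Propositions 3.1 and 4.1 also match for other models. For a compact set $\mathcal G\subset[-1,1]^\ell$ containing $0$, let $\dim_\varepsilon\mathcal G$ be the least dimension of a subspace that comes within Euclidean distance $\varepsilon$ of every point of $\mathcal G$.

**Corollary 4.5.** *Consider zero-mean environments with*

$$h_t=\psi_t(1)+\sum_{i=2}^m\sum_{k<\min\{\ell,t\}}g^i_k\psi_{t-k}(i)>0,\qquad g^i\in\mathcal G,$$

*that satisfy (A3) and (A4) with $R=T^6$. Let $\kappa\ge4$, $m\ge2$ and $\kappa m\ell^2\le\sqrt T$, with $T$ sufficiently large. Then the minimax regret lies between*

$$c\kappa m\,(\dim_{1/T}\mathcal G)\log^2T\qquad\text{and}\qquad C\kappa m\,(1+\dim_{T^{-8}}\mathcal G)\log^2T.$$

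*Proof.* For the upper bound, take an orthonormal basis of a subspace attaining $\dim_{T^{-8}}\mathcal G$. Let $x_t$ consist of $\psi_t(1)$ and the convolutions of the other coordinates with this basis. The approximation error is at most $m\sqrt\ell\,T^{-8}M_t\le f_t/T$, where $f_t=M_t/(eR)$. Apply Proposition 3.1 with $d=0$ and $K=T^C$.

For the lower bound, let $N=\dim_{1/T}\mathcal G$, which we may assume is positive. As for barycentric spanners (Awerbuch & Kleinberg, 2008), choose $N$ points of $\mathcal G$ that span a parallelepiped of maximal volume. This volume is positive.

The span of any $N-1$ of these points misses some point of $\mathcal G$ by more than $1/T$. By maximality, it misses the omitted point by at least as much. So the chosen points, extended by zeros, are separated at length $\ell$, and Proposition 4.1 applies. □

## 5. Application to GARCH Models

### 5.1. Background

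A regression with GARCH$(p,q)$ errors has $y_t=u^\top\phi_t+\epsilon_t$, where $\mathbb E_t\epsilon_t=0$ and

$$h_t=\omega+\sum_{i=1}^p\alpha_i\epsilon_{t-i}^2+\sum_{j=1}^q\beta_jh_{t-j},\qquad\alpha_i,\beta_j\ge0. \tag{12}$$

The regressors $\phi_t$ may include past values of the signal. The model is called integrated when the $\alpha_i$ and $\beta_j$ sum to one. The ARCH model treated by Anava & Mannor (2016) has $q=0$.

### 5.2. Adaptation to Our Setting

The errors $\epsilon_{t-i}$ are not observed. However, $\epsilon_{t-1}^2=(y_{t-1}-u^\top\phi_{t-1})^2$ is a fixed linear combination of the $(d+1)^2$ pairwise products of the coordinates of $(y_{t-1},\phi_{t-1})$.

Let $\psi_t$ consist of these products (taken to be zero at $t=1$), the constant $1$, and the indicator $\mathbf 1\{t=1\}$. The lags of the indicator absorb the values of $h_s$ and $\epsilon_s^2$ for $s\le0$. Then (12) takes the form (1), with

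$$n=\max\{p,q\},\qquad m=(d+1)^2+2.$$

### 5.3. Main Result

**Corollary 5.1.** *Consider (12) with $\sum_i\alpha_i+\sum_j\beta_j\le1$, and with any error distributions satisfying (A3). Suppose that, for a known $R_0\ge2$,*

$$\omega\in[1/R_0,R_0],\qquad\|u\|_\infty\le R_0,\qquad\mathbb E\|\phi_t\|_\infty^2\le R_0\ \text{ for all } t\le T,$$

*and that the initial values $h_s,\epsilon_s^2$ for $s\le0$ are fixed numbers in $[0,R_0]$. Then Algorithm 2, run with $R=(TR_0(d+1))^C$, satisfies*

$$\mathcal R_T\le C\kappa\,(d+1)^2\,n^3\log^4\big(TR_0n(d+1)\kappa\big).$$

*Proof.* The coefficients in (1) have modulus at most $R_0^2$, so (A1) and (A2) hold. Taking expectations in (12) gives $\mathbb Eh_t\le(t+1)R_0$ by induction. Hence $\mathbb Ey_t^2\le(t+1)R_0+d^2R_0^3$, and

$$\mathbb EM_T\le1+\sum_t\big(\mathbb Ey_t^2+\mathbb E\|\phi_t\|_\infty^2\big)\le CT^2(d+1)^2R_0^3.$$

Since $h_t\ge1/R_0$ and $\log^+x\le x$, the sum in (A4) is at most $TR_0\,\mathbb E[M_T]/R\le1$. Finally, $d^{3/2}\le m$, so Theorem 3.5 gives the bound. □

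The bound is uniform as $\sum_j\beta_j$ approaches one, and it does not require the parameters to be identifiable.

## 6. Conclusion and Discussion

We determined, up to constants, the minimax regret of predicting a variance with positive linear memory from adversarial features, in the regime of Theorem 4.3. Each factor in $\kappa mn^3\log^4T$ can be read from the lower bound:

- Slowly decaying modes lie near about $n^2$ roots of unity.
- Near each root, about $n\log^2T$ modes can be told apart at polynomial precision.
- Each mode may act on any of about $m$ features.
- Ruling out one such possibility takes about $\kappa\log T$ observations, and each costs about $\log T$.

The lower bounds rely on signed exogenous features, on a polynomially large range of variances, and on the heavy penalty that quasi-likelihood places on rare underestimates. We do not know whether the cubic dependence on $n$ persists for model (12), in which the variance is driven only by past errors. For Gaussian errors, our upper and lower bounds differ by one factor of $\log T$.
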